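# Reweighted separation certifies genetic instruments beyond conditional independence

Claude

*Autonomous unpublished manuscript*

Mendelian randomization needs variants that reach the outcome only through the exposures. The cGAUGE pipeline gives sufficient conditions for this in terms of conditional independence (CI). Here we present NestIV, a filter that also uses independencies that appear after reweighting the data. It handles any set of exposures and needs no causal order among the traits. In categorical and in linear models with hidden confounders and feedback, NestIV is sound for almost all parameter values and recovers the conclusions of cGAUGE's UniqueIV and ExSep rules. It also certifies instruments for some confounded pairs on which every CI-based method fails. Our main result is optimality among all procedures that see the exact joint distribution. Suppose that the variables are categorical, the hidden variables have sufficiently many states, and each feedback loop has a hidden common cause of its own. Then, for almost all parameter values, no sound procedure certifies an instrument that NestIV misses, and an explicit path condition describes the certified instruments.

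A causal diagram restricts the distributions that can be observed, and causal discovery reasons backward from those restrictions. The most familiar ones are conditional independencies. They are informative if they reflect the diagram and are not numerical accidents. This assumption, called faithfulness, holds for almost all parameters of a categorical Bayesian network [1].

In genetics, the feature of the diagram that matters most is often whether a variant $G$ is a valid instrument for an exposure $X$ and an outcome $Y$. Amar et al. [2] showed that the many traits in a biobank can provide evidence for this, even with confounding and cycles. As described in their main text, their Theorem 2.2 (UniqueIV) validates a variant whose only link in the variant–trait skeleton is to $X$. The guarantee is claimed for pairs $X,Y$ that other traits can render independent. Their Theorem 2.1 includes the ExSep rule: if conditioning on $X$ removes an association between $G$ and $Y$, then $X$ causes $Y$. Both are sufficient conditions, and they leave open which instruments the data can certify.

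Related CI rules appear in refs. [3–5]. The FCI algorithm is complete for the ancestral edge marks that CIs determine [6], also with cycles under σ-separation [7]. Instrumental inequalities can refute a candidate instrument but cannot confirm it [8]. Rank constraints help to select instruments or negative controls in linear models, under further assumptions on the diagram [9–11].

Hidden-variable models also satisfy nonparametric equalities that are not CIs [12–14]. These define the nested Markov model [15], and Evans proved that for categorical data and acyclic diagrams there are no others [16]. The work closest to ours uses such equalities to test single edges [17] or the front-door assumptions [18]. The difficulty in using them for general discovery is that a reweighting has a causal meaning only in diagrams that justify it. An equality seen after reweighting might have a different explanation in another diagram.

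In this work we show that, for instrument validity, the reweighting needs no justification: every sequence of reweightings gives a sound rule. We then prove that, under the assumptions in the abstract, iterating this rule certifies everything that can be certified.

## Results

**NestIV: a filter based on reweighted separation.** Let $V$ be the observed variables. Fix a variant $G$ with no observed causes, a set of exposures $\mathbf X\subseteq V\setminus\{G\}$, and an outcome $Y\notin\mathbf X\cup\{G\}$. Let $p$ be the joint distribution, assumed positive.

A *kernel for* $R\subseteq V$ is a positive function $q(x)$ of the whole configuration that sums to one over $x_R$, whatever the other coordinates are. We start from $q(x)=p(x)/p(x_G)$, a kernel for $V\setminus\{G\}$. A *step* chooses $v\in R$ and $C\subseteq R\setminus\{v\}$, and replaces $q$ by

$$
q'(x)=\frac{q(x)}{q(x_v\mid x_C)},\qquad\text{where}\quad
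q(x_v\mid x_C)=\frac{\sum_{x_{R\setminus(C\cup\{v\})}}q(x)}{\sum_{x_{R\setminus C}}q(x)}.
\tag{1}
$$

The result is a kernel for $R\setminus\{v\}$. Taking $C=R\setminus\{v\}$ sums out $v$, and taking $C=\emptyset$ conditions on it. Other choices are forms of inverse probability weighting. This is the fixing operation of ref. [15], with its graphical precondition dropped.

A *reweighted separation* (ReSep) of a variable $b$ by a set $K\not\ni G$ is a sequence of steps ending in a kernel for $\{b\}$ that depends only on $x_b$ and $x_K$. The filter is:

1. Set $K=\mathbf X$.
2. While some $b\notin K\cup\{G\}$ has a ReSep by $K$, add $b$ to $K$.
3. Accept $G$ for $(\mathbf X,Y)$ if $Y\in K$.

The order of the additions does not matter. For linear models, we apply the filter to the Gaussian density with the observed covariance matrix, so that each step is a regression.

**NestIV is sound and extends UniqueIV and ExSep.** In categorical and linear models, for almost all parameter values, an accepted variant is valid (Theorem 1 in Supplementary Note 1). If it is also associated with $Y$, some exposure is a cause of $Y$. Loops and hidden confounders are arbitrary here. In particular, $G$ may share hidden causes with other variants or with traits, as under linkage disequilibrium or stratification.

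An ordinary independence $G\perp b\mid S$ with $S\subseteq K$ is a special ReSep. Hence NestIV accepts every ExSep triple. It also accepts every UniqueIV variant for every outcome, including outcomes adjacent to $X$ in the trait skeleton (Corollary 1).

**A confounded pair that CI tests cannot resolve.** Write $a\leftrightarrow b$ for a hidden common cause, and compare

$$
D_1:\ G\to X\to M\to Y,\quad X\leftrightarrow Y;
$$

$$
D_2:\ G\to X\to M,\quad G\to Y,\quad X\leftrightarrow Y,\quad M\leftrightarrow Y.
$$

In each diagram, the only d-separation is that of $G$ and $M$ given $X$. So for almost all parameters the two have the same CIs. In $D_1$ the variant is valid and $X$ causes $Y$, whereas in $D_2$ both statements are false. No method based on CIs can therefore reach either conclusion.

On data from $D_1$, NestIV first adds $M$. It then divides by $p(m\mid g,x)$ and sums out $X$, obtaining

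$$
\sum_x p(x\mid g)\,p(y\mid g,x,m).
$$

This does not depend on $g$, which is the classical Verma constraint [12,13]. Hence $Y$ is added. By Theorem 1, both conclusions follow without knowledge of the diagram.

**No sound procedure certifies more.** Consider any procedure that receives the exact distribution and either accepts or abstains. Call it *sound* if, in every acyclic categorical model in which $G$ is invalid, it accepts only on a set of parameters of measure zero.

Theorem 2 concerns categorical models with sufficiently many hidden states, in which every loop has its own hidden common cause. Acyclic diagrams meet the last condition trivially. For almost all parameters, NestIV accepts whenever a given sound procedure does. Moreover, NestIV accepts exactly when $G$ is valid in an enlarged diagram $D^*$, constructed explicitly from the true diagram.

**Consequences for phenome-wide analysis.** The following hold under the assumptions of Theorem 2, for almost all parameters.

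- Every member of a minimal exposure set for which NestIV accepts $Y$ is a cause of $Y$ (Corollary 2).
- In an acyclic diagram with no confounded cluster converging on one of its members, every valid instrument is accepted (Corollary 2).
- If confounded neighborhoods have bounded size, polynomially many kernels suffice (Proposition 1).

There is also a limit. If an acyclic diagram contains $G\to X\to Y$ and $X\leftrightarrow Y$, then $D^*$ joins $G$ directly to $Y$. No sound procedure can then certify $G$ for this pair.

## Discussion

The theorems of cGAUGE give patterns that suffice for validity. For the models of Theorem 2, NestIV gives a condition that is necessary as well as sufficient. The comparison is with all uses of the observed distribution, including inequalities and likelihoods.

Optimality is proved only for those models. In linear models, or when confounders have few states, rank constraints may certify more. The same caution applies to loops without a common hidden cause. In all of these cases we prove soundness only.

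Like other constraint-based methods, NestIV accepts null hypotheses, and its large-sample guarantee is pointwise. It assumes that reweighted independencies are not accidents, which asks more than ordinary faithfulness, although both assumptions fail only on null sets. The full search is at least exponential, but any partial search remains sound. A variant that is not accepted has not been shown to be invalid. We do not treat selection bias, and we report no simulations or biobank analysis.

## Methods

**Diagrams.** A diagram $D$ is a directed graph on $V$ without self-loops, together with parentless hidden variables whose children are observed. Hidden mediators are represented by the edges and common causes they induce. We write $a\leftrightarrow b$ if $a$ and $b$ share a hidden parent, and $\mathrm{pa}(S)$ for the observed parents of members of $S$. We assume $\mathrm{pa}(G)=\emptyset$.

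The *districts* of an induced subgraph $D[S]$ are its connected components under $\leftrightarrow$. A *loop* is a strongly connected component with at least two vertices. It is *confounded* if some hidden variable has exactly its members as children. Every vertex is its own ancestor and descendant.

**Validity.** A *route* to $b$ is a sequence of distinct vertices $G=v_0,\dots,v_m=b$ such that $G\to v_1$ or $G\leftrightarrow v_1$, and $v_i\to v_{i+1}$ for $i\ge1$. A *leak* is a route that avoids $\mathbf X$. The variant is *valid* if there is no leak to $Y$. This combines the exclusion and independence conditions. Relevance can be checked directly.

**Categorical models.** Every variable has finitely many states, including $0$ and $1$. The parameter $\theta$ consists of a positive probability table for each variable given its observed and hidden parents. The observed distribution is

$$
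p_\theta(x)=\sum_h p(h)\prod_L k_L(x_L\mid\text{outside parents of }L).
\tag{2}
$$

Here $p(h)$ is a product over the hidden variables, and $L$ runs over the strongly connected components. The factor $k_L$ is the product of the tables in $L$, normalized over $x_L$. This normalization is our convention for feedback. It has no effect when the tables use only an acyclic set of edges. It also has no effect when they come from equations with independent noises and a unique solution in each loop.

Let $\mathcal V(D)$ be the Zariski closure of all distributions (2), over all numbers of hidden states. A model is *rich* if its own closure is $\mathcal V(D)$. The closures of the individual models are irreducible and grow with the numbers of states. Thus all sufficiently large numbers give rich models.

**Linear models.** Here $x=\Lambda x+\Gamma h+\varepsilon$, with coefficients supported on the diagram and $I-\Lambda$ invertible. The entries of $h$ and $\varepsilon$ are uncorrelated and have positive variances. We take $p_\theta$ to be the centered Gaussian density with the covariance of $x$. In both classes, "almost all" refers to Lebesgue measure on the parameters.

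**Finite samples.** A ReSep is a finite system of equalities between smooth functions of the cell probabilities or covariances. Given $n$ independent observations with finite fourth moments, accept an equality when its empirical error is below $n^{-1/3}$. There are finitely many equalities and the estimation error is $O_p(n^{-1/2})$. Hence the output equals the population output with probability tending to one.

## Supplementary Note 1

### 1. Soundness

Call a ReSep *structural* for a model if it holds at every parameter value that uses only an acyclic set of the diagram's edges. An ordinary CI that comes from a d-separation is structural, because deleting edges preserves d-separation.

**Theorem 1.** *Consider a categorical or linear model on any diagram.*

*(a) For almost all $\theta$, every ReSep of $p_\theta$ is structural.*

*(b) If NestIV accepts using structural ReSeps, then $G$ is valid. If $G$ and $Y$ are also dependent under $p_\theta$, some exposure is an ancestor of $Y$.*

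*Proof.* (a) There are finitely many sequences of steps and sets $K$. Each choice imposes finitely many rational equations on $\theta$. (In the linear case, these say that certain entries of the matrix $B$ below vanish.) Such equations hold identically or only on a null set.

(b) We show by induction that no member of $K$ has a leak. This is true for $K=\mathbf X$. Suppose that $b$ is added by a structural ReSep, and that $\pi$ is a leak to $b$. Every initial segment of $\pi$ is a leak, so $\pi$ is disjoint from the current $K$. We construct a parameter value at which the ReSep fails, using the standard device of passing a signal along a single path.

*Categorical case.* If $\pi$ begins with $G\to v_1$, let $G$ be a fair bit and let $v_1$ copy it. If it begins with $G\leftrightarrow v_1$, let their shared hidden parent be a fair bit and let both copy it. Let each later vertex of $\pi$ copy its predecessor, and set all other variables to $0$. Finally, mix each table with the uniform table, with weight $\delta>0$. The resulting parameter is positive and uses an acyclic set of edges.

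For $j=0,1$, let $x^j$ be the configuration equal to $j$ on $\pi$ and to $0$ elsewhere. As $\delta\to0$, the initial kernel tends to one at both $x^0$ and $x^1$. Fix $\delta$ such that both values exceed $1/2$.

Each step (1) divides by a number that is at most one, so it never decreases the value at any configuration. The final kernel therefore also exceeds $1/2$ at $x^0$ and at $x^1$. The ReSep says that this kernel has the form $f(x_b,x_K)$, and both configurations vanish on $K$. Thus $f(0,0_K)+f(1,0_K)>1$, which contradicts normalization.

*Linear case.* We claim that every kernel obtained is a centered Gaussian density in a residual

$$
e=x_R-Bx_{V\setminus R}
$$

that is uncorrelated with $G$ under $p$. Initially $e$ is the residual from regression on $G$, so the claim holds.

Consider a step $(v,C)$ and put $T=R\setminus(C\cup\{v\})$. The new kernel is $q(e_C)\,q(e_T\mid e_v,e_C)$. Let $\beta$ be the coefficient of $e_v$ in the conditional mean of the second factor. The new kernel is then a centered Gaussian density in $(e_C,\ e_T-\beta e_v)$. This residual has the required form and is a linear function of $e$. The claim follows, and $B$ is rational in the covariance matrix.

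The ReSep therefore gives

$$
\operatorname{cov}(G,b)=\sum_{a\in K}B_{ba}\operatorname{cov}(G,a).
$$

Set the coefficients along $\pi$ to one, including the two hidden edges if $\pi$ uses them. Set all other coefficients to zero. The right side vanishes and the left side does not, a contradiction.

This proves validity. If there is no route to $Y$ at all, then $G$ and $Y$ have no common observed or hidden ancestor, and they are independent. So dependence gives a route, which must contain an exposure. That exposure is an ancestor of $Y$. ∎

**Corollary 1.** *Let $\mathbf X=\{X\}$. Using ordinary CIs alone, NestIV accepts $Y$ in each of these cases:*

*(i) (ExSep) $G\perp Y\mid X$.*

*(ii) (UniqueIV) $Y$ is a trait, and every trait other than $X$ is independent of $G$, either marginally or given one other trait.*

*Proof.* Summing out all variables outside $S\cup\{G,b\}$ and conditioning on $S$ yields $p(x_b\mid x_S,x_G)$. So $G\perp b\mid S$ with $S\subseteq K$ is a ReSep. This gives (i).

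For (ii), first add the traits that are independent of $G$. For any other trait $b\ne X$, choose a trait $z$ with $G\perp b\mid z$. Mutual information satisfies

$$
I(G;z)=I(G;b)+I(G;z\mid b).
$$

If the last term vanished, the intersection property of positive distributions would give $G\perp(b,z)$, which is false. Hence $I(G;z)>I(G;b)$. The remaining traits can thus be added in decreasing order of their mutual information with $G$. ∎

### 2. Optimality

We construct $D^*$ in two stages. First, order each loop, replace its inner edges by all forward edges, and give each member all observed and hidden outside parents of the loop. Call this acyclic diagram $D^\circ$. It is a version of the acyclification used in ref. [7].

For $b\ne G$, let $\Delta_b$ be the largest set containing $b$ such that, in $D^\circ[\Delta_b]$,

- all vertices lie in one district, and
- every vertex other than $G$ is an ancestor of $b$.

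Both properties are preserved by unions, so $\Delta_b$ exists. Put $\partial_b=\mathrm{pa}(\Delta_b)\setminus\Delta_b$, with parents taken in $D^\circ$.

Second, obtain $D^*$ from $D^\circ$ as follows, for each $b\neq G$:

- If $G\in\Delta_b$, add a hidden common parent of $G$ and $b$.
- If $G\notin\Delta_b$, add $a\to b$ for every $a\in\partial_b$.

Apart from the role of $G$, the sets $\Delta_b$ are the maximal C-trees of ref. [19]. The second stage adapts the maximal arid projection of ref. [20].

The diagram $D^*$ is acyclic, and each of its directed edges runs from an ancestor to a descendant in $D$. A variable with no observed or hidden parents in $D$ has none in $D^*$. Part (b) below therefore also holds within the class of diagrams whose variants are unconfounded sources.

**Theorem 2.** *Consider a rich categorical model on a diagram $D$ whose loops, if any, are confounded. Let $\mathbf X$ be any exposure set.*

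*(a) For almost all $\theta$, NestIV accepts $p_\theta$ if and only if $G$ is valid in $D^*$.*

*(b) Let $\Psi$ be any sound procedure. For almost all $\theta$, if $\Psi$ accepts $p_\theta$, then so does NestIV.*

The proof uses four lemmas. The first two show that $\mathcal V(D)=\mathcal V(D^*)$.

**Lemma 1.** *Every distribution of a categorical model on $D$ arises on $D^\circ$ with the same hidden states. If all loops are confounded, then $\mathcal V(D)=\mathcal V(D^\circ)$.*

*Proof.* The first claim follows by factoring each $k_L$ with the chain rule.

For the second, choose for each loop $L$ a hidden variable $H_L$ whose children are exactly $L$. Fix the numbers of states of all other hidden variables. Let $I$ be the set of observed and hidden outside parents of $L$, other than $H_L$. Summing over $H_L$ in (2) replaces $k_L$ by a mixture $\bar k_L(x_L\mid x_I)$.

In both diagrams, $p$ is the same polynomial function of these mixtures and the remaining tables. A nonempty open set is Zariski dense. So it suffices to show that in $D$, when $H_L$ has enough states, the attainable $\bar k_L$ contain a nonempty open set of conditional distributions.

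Fix $s\in L$. Choose a spanning tree of $L$ directed toward $s$, and attach each $w\in I$ to one of its children in $L$. Every vertex of $L\cup I$ other than $s$ now has exactly one child in the tree. Let $P(v)$ be the set of tree parents of $v$.

Call $\prod_{v\in L}t_v(x_v\mid x_{P(v)})$ a *tree kernel* if the $t_v$ are positive tables. Any function $g_v(x_v,x_{P(v)})$ that sums to zero over $x_v$ is a multiple of a difference of positive tables. By multilinearity, the linear span of the tree kernels contains every product $\prod_{v\in L} g_v$ of such functions.

Take arbitrary functions $\phi_w(x_w)$ for $w\in L\cup I$, with $\phi_s$ summing to zero. Put $\psi_s=\phi_s$, and $\psi_w=1$ for $w\in I$. For $w\in L\setminus\{s\}$, let $\psi_w$ be nowhere zero and sum to zero. Define

$$
g_v=\psi_v(x_v)\prod_{w\in P(v)}\frac{\phi_w(x_w)}{\psi_w(x_w)}.
$$

Each $g_v$ sums to zero over $x_v$, and $\prod_{v\in L}g_v=\prod_{w\in L\cup I}\phi_w$. Hence the span contains every function that sums to zero over $x_s$.

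Now let $s$ vary. Splitting the functions of each coordinate into a constant and a zero-sum part shows that the span of all tree kernels contains every function that sums to zero over $x_L$. Each tree kernel sums to one. Their affine span is therefore the whole space of functions that sum to one over $x_L$.

Choose finitely many tree kernels that affinely span this space, and let $H_L$ select among them. Their mixtures with positive weights contain an open set, as required. ∎

For the next lemma we recall the nested model of an acyclic diagram. Here kernels may take the value zero. A kernel for $R$ is *nested* if it depends only on $x_{R\cup\mathrm{pa}(R)}$ and, when $|R|\ge2$, it satisfies both of the following:

- If the subgraph induced on $R$ has several districts, the kernel is a product of nested kernels for those districts.
- For each $v\in R$ with no child in $R$, its sum over $x_v$ is a nested kernel for $R\setminus\{v\}$.

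The nested model consists of the nested kernels for $V$. We use the following published result.

**Fact** (Evans [16]). *For an acyclic diagram with categorical observed variables and unrestricted hidden variables, the set of observed distributions has the same Zariski closure as the nested model.*

Finitely many hidden states suffice to produce all these distributions [21]. This closure is thus the set $\mathcal V$ defined in Methods.

**Lemma 2.** $\mathcal V(D^\circ)=\mathcal V(D^*)$.

*Proof.* This is a variant of the nested equivalence in ref. [20], and we prove it directly. Call $R$ *reachable* if it arises from $V$ in $D^\circ$ by repeatedly passing to a district or deleting a childless vertex.

Suppose that a reachable $R$ contains $b$, and also contains $G$ in case $G\in\Delta_b$. Then $\Delta_b\subseteq R$, by induction along the derivation of $R$. Indeed, passing to the district of $b$ keeps $\Delta_b$, which is connected under $\leftrightarrow$. Deleting a childless vertex also keeps it, since each member of $\Delta_b\setminus\{b,G\}$ has a child in $\Delta_b$.

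Consider an added edge $a\to b$ with $b\in R$. Then $a$ already had a child in $\Delta_b\subseteq R$. Next consider an added edge $G\leftrightarrow b$ with both ends in $R$. Its ends were already in one district.

So each reachable $R$ has the same districts, the same childless vertices and the same set $R\cup\mathrm{pa}(R)$ in both diagrams. The two recursive definitions coincide, and the Fact applies. ∎

The next lemma supplies the ReSeps that the filter needs. It rests on the factorization of Tian and Pearl [14], arranged so that $G$ is conditioned on first.

**Lemma 3.** *Let $p$ come from a categorical model on $D^\circ$. If $G\notin\Delta_b$, some sequence of steps ends in a kernel for $\{b\}$ that depends only on $x_b$ and $x_{\partial_b}$.*

*Proof.* All graphical terms refer to $D^\circ$. For $S\subseteq V$, put

$$
Q[S](x)=\sum_h p(h)\prod_{v\in S}p(x_v\mid x_{\mathrm{pa}(v)},h).
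$$

Two identities follow directly from this definition:

- (Q1) If $v\in S$ has no child in $S$, then $\sum_{x_v}Q[S]=Q[S\setminus\{v\}]$.
- (Q2) If disjoint sets $S,S'$ share no hidden parent, then $Q[S\cup S']=Q[S]\,Q[S']$.

Write $q_R=Q[R\cup\{G\}]/Q[\{G\}]$. The initial kernel is $q_{V\setminus\{G\}}$. We show that if $\Delta_b\subsetneq R\subseteq V\setminus\{G\}$, then one step turns $q_R$ into $q_{R\setminus\{v\}}$ for some $v\in R\setminus\Delta_b$.

Work in the subgraph on $S=R\cup\{G\}$, with a topological order. Call $v\in R$ *free* if its district contains no descendant of $v$ other than $v$ itself. There is a free vertex outside $\Delta_b$:

- If some vertex of $R$ lies outside the district of $b$, take the last such vertex. The other members of its district are earlier or equal to $G$, so it is free.
- Otherwise, the district of $b$ is $R$ or $R\cup\{G\}$. By maximality of $\Delta_b$, some vertex of $R$ is not an ancestor of $b$. The last such vertex is childless, hence free.

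Let $v$ be this vertex, $E$ its district, and $N$ the set of its non-descendants in $S$. Then $G\in N$ and $E\subseteq N\cup\{v\}$. Both $N$ and $N\cup\{v\}$ are closed under taking parents in $S$. By (Q1) and then (Q2),

$$
q_R(x_v\mid x_{N\setminus\{G\}})
=\frac{Q[N\cup\{v\}]}{Q[N]}
=\frac{Q[E]}{Q[E\setminus\{v\}]}
=\frac{Q[S]}{Q[S\setminus\{v\}]}.
$$

Thus the step $(v,N\setminus\{G\})$ produces $q_{R\setminus\{v\}}$.

Repeating this, we reach $q_{\Delta_b}$. By maximality of $\Delta_b$, the variant $G$ shares no hidden parent with it. So (Q2) gives $q_{\Delta_b}=Q[\Delta_b]$, which depends only on $x_{\Delta_b}$ and $x_{\partial_b}$. Finally, sum out $\Delta_b\setminus\{b\}$. ∎

**Lemma 4.** *Let $\varphi:\Theta\to\mathbb R^m$ and $\varphi':\Theta'\to\mathbb R^m$ be rational maps, defined everywhere on products of open simplices. Suppose that $\varphi(\Theta)\subseteq\varphi'(\Theta')$ and that the two images have the same Zariski closure. For any set $A$, if $\varphi'^{-1}(A)$ is null, then so is $\varphi^{-1}(A)$.*

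*Proof.* Let $d$ be the dimension of the common closure, and let $\mathcal H^d$ be $d$-dimensional Hausdorff measure. Both Jacobians have maximal rank $d$. The sets $U\subseteq\Theta$ and $U'\subseteq\Theta'$ on which this rank is attained are open, dense, semialgebraic and of full measure. Near each point of these sets, the map is, in suitable coordinates, a projection onto a $d$-dimensional submanifold.

By Fubini's theorem and a countable cover, $A\cap\varphi'(U')$ is $\mathcal H^d$-null. The rest of $\varphi'(\Theta')$ lies in $\overline{\varphi'(U')}\setminus\varphi'(U')$, where the bar denotes Euclidean closure. For a nonempty semialgebraic set $S$, we have $\dim(\overline S\setminus S)<\dim S$ [22]. So this remainder is also $\mathcal H^d$-null.

It follows that $A\cap\varphi(\Theta)$ is $\mathcal H^d$-null. The local description of $\varphi$ on $U$ now shows that $\varphi^{-1}(A)$ is null. ∎

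*Proof of Theorem 2.* Give $D^*$ the hidden state spaces of the given model, and make its new hidden variables binary. Its tables may ignore the added edges, so by Lemma 1 this model contains every $p_\theta$. By richness and Lemmas 1 and 2, both models have Zariski closure $\mathcal V(D)=\mathcal V(D^*)$.

(a) Suppose that $G$ is valid in $D^*$. We show, in a topological order of $D^*$, that every $b\ne G$ with no leak in $D^*$ enters $K$. This is clear for $b\in\mathbf X$. For any other such $b$, we have $G\notin\Delta_b$, since otherwise $G\leftrightarrow b$ would be a leak.

Every $a\in\partial_b$ is then a parent of $b$ in $D^*$. Hence $a\ne G$ and $a$ has no leak, so $a\in K$ by induction. Lemma 3 gives a ReSep of $b$ by $K$. In particular, NestIV accepts $Y$ for every $\theta$.

Conversely, for almost all $\theta$, each ReSep of $p_\theta$ holds identically in $\theta$, as in the proof of Theorem 1(a). The kernels in (1) are rational functions of $p$ whose denominators are positive at positive $p$. After clearing denominators, each of these ReSeps becomes a system of polynomial equations that hold on $\mathcal V(D)=\mathcal V(D^*)$. They are therefore structural for the model on $D^*$. If NestIV accepts, Theorem 1(b) applied to that model shows that $G$ is valid in $D^*$.

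(b) If $G$ is valid in $D^*$, NestIV always accepts and there is nothing to prove. Otherwise, let $A$ be the set of distributions that $\Psi$ accepts. The diagram $D^*$ is acyclic and $G$ is invalid in it. By soundness, the preimage of $A$ among its parameters is null. By Lemma 4, the preimage of $A$ among the parameters of the given model is also null. ∎

### 3. Consequences

Part (i) below extends the rule for minimal separating sets [23] to reweighted separation.

**Corollary 2.** *Under the assumptions of Theorem 2, the following hold for almost all $\theta$.*

*(i) If $\mathbf X$ is inclusion-minimal among the exposure sets for which NestIV accepts $Y$, then every member of $\mathbf X$ is an ancestor of $Y$ in $D$.*

*(ii) If $D$ is acyclic and $\Delta_b\subseteq\{b,G\}$ for all $b\neq G$, then NestIV accepts exactly when $G$ is valid in $D$.*

*Proof.* Apply Theorem 2(a) to each of the finitely many exposure sets.

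(i) Let $X\in\mathbf X$. By minimality, some route to $Y$ in $D^*$ avoids $\mathbf X\setminus\{X\}$. It must meet $\mathbf X$, so it contains $X$. Thus $X$ is an ancestor of $Y$ in $D^*$, and hence in $D$.

(ii) In this case, $D^*$ and $D$ have the same directed and bidirected edges. ∎

For $b\ne G$, let $A_b$ consist of $G$ and the ancestors of $b$ in $D^\circ$. Let $E_b$ be the district of $b$ in $D^\circ[A_b]$. The *confounded neighborhood* of $b$ is $F_b=E_b\cup\mathrm{pa}(E_b)\cup\{G\}$, with parents taken in $D^\circ$.

**Proposition 1.** *Suppose that $|F_b|\le k$ for all $b\ne G$. Then Theorem 2 still holds when NestIV uses only sequences that begin by summing out all but at most $k$ variables. For fixed $k$, these sequences produce $O(|V|^{k-1})$ final kernels.*

*Proof.* It suffices to prove Lemma 3 with a sequence that first sums out $V\setminus F_b$. Order $A_b$ topologically, with $G$ first, and write $E=E_b$. By (Q1) and (Q2), for $v\in E$,

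$$
p(x_v\mid\text{predecessors in }A_b)=Q[E_{\le v}]\,/\,Q[E_{<v}].
$$

The right side involves only $v$ and its predecessors in $F_b$. It therefore equals $p(x_v\mid\text{predecessors in }F_b)$.

Factor $p(x_{F_b\setminus\{G\}}\mid x_G)$ by the chain rule in this order. Delete the factors of the vertices outside $E$, one at a time. Each deletion is a step (1), with $C$ the set of predecessors that have not been removed. The remaining product telescopes to $q_{E\setminus\{G\}}$, using (Q2) if $G\notin E$.

Since $\Delta_b\subseteq E\setminus\{G\}$, the proof of Lemma 3 continues from this kernel. There are $O(|V|^{k-1})$ sets of at most $k$ variables that contain $G$. Each gives a number of kernels bounded in terms of $k$. ∎
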